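# Beyond Connected Components: Nearly Tight Bounds on Screening for the Graphical Lasso

Claude

*Autonomous unpublished manuscript*

One scan of the $p\times p$ sample covariance matrix reveals the connected components of the graphical lasso solution. We ask how many scans are needed to obtain the solution itself when it is sparse but not block diagonal. Suppose that it has at most $d$ nonzero entries per row, and that its eigenvalues lie in a known interval whose endpoints have ratio $\kappa$. Let $\varepsilon$ be the required accuracy and $L=\log(p\kappa/\varepsilon)$. If computation between reads is unrestricted, then $O(\sqrt\kappa\,L)$ scans suffice, and only $p(d\kappa L)^{O(1)}$ entries need to be retained. This is optimal up to a factor of $\log p$ when $d\ge10$, $\kappa\ge200$, $\varepsilon$ is below a fixed negative power of $p$, and $d\kappa L$ is below a fixed positive power of $p$. The lower bound is unconditional, and holds for every randomized algorithm that reads the rows in their given order and has $p^{3/2}$ bits of memory. A second algorithm makes more scans but uses only $p^2(d\kappa L)^{O(1)}$ arithmetic operations, whatever the sizes of the components.

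**Key Words:** Communication complexity; Condition number; Covariance thresholding; Gaussian graphical model; Working set.

## 1. INTRODUCTION

Given a $p\times p$ sample covariance matrix $S$ and a penalty $\lambda>0$, the *graphical lasso* estimate $\hat\Theta$ is the positive definite minimizer of

$$-\log\det\Theta+\operatorname{tr}(S\Theta)+\lambda\|\Theta\|_1,\tag{1.1}$$

where $\|\Theta\|_1=\sum_{i,j}|\Theta_{ij}|$ (Yuan and Lin 2007; Banerjee, El Ghaoui, and d'Aspremont 2008; Friedman, Hastie, and Tibshirani 2008). Its nonzero off-diagonal entries are the edges of the estimated graph.

Witten, Friedman, and Simon (2011) and Mazumder and Hastie (2012) proved that this graph has the same connected components as the graph with edges $\{|S_{ij}|>\lambda\}$. The former authors observed that, when most variables are unconnected, the main cost of solving (1.1) is that of scanning $S$. Their rule gives no help inside a large component, however sparse that component is.

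Later work has taken two directions. One gives conditions under which thresholding also identifies the edges (Zhang, Fattahi, and Sojoudi 2018; Fattahi and Sojoudi 2019). The other screens repeatedly, keeping a small working set and returning to $S$ to find the entries that were missed (Tibshirani et al. 2012; Hsieh et al. 2013). To our knowledge, the number of returns that is necessary has not been determined.

Here we determine it, up to a logarithmic factor, for the following class. Call a problem *$(d,\kappa)$-regular* if $S$ is positive semidefinite, each row of $\hat\Theta$ has at most $d$ nonzero entries, and

$$\alpha I\preceq\hat\Theta\preceq\kappa\alpha I.$$

Algorithms are given $\lambda$, $d$, $\alpha>0$, $\kappa\ge2$, and $\varepsilon\in(0,1)$. They must return an *$\varepsilon$-solution*, meaning a matrix within $\alpha\varepsilon$ of $\hat\Theta$ in Frobenius norm. We write $L=\log(p\kappa/\varepsilon)$. A *scan* presents the rows of $S$ in the order $1,\dots,p$. The *memory* of an algorithm is the information that it carries from one row to the next. The components, for example, require one scan and $O(p\log p)$ bits.

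We prove three results.

- **Lower bound.** Put $K=\sqrt\kappa\log(1/\varepsilon)$. For $d=10$, and $\kappa$ and $\varepsilon$ in the range of Theorem 1, every algorithm needs either $\Omega(K/\log p)$ scans or $\Omega(p^2/K^5)$ bits of memory.
- **Running time.** A regular problem can be solved in $p^2(d\kappa L)^{O(1)}$ arithmetic operations (Theorem 2).
- **Number of scans.** With unrestricted computation, a regular problem can be solved in $O(\sqrt\kappa L)$ scans, retaining $p(d\kappa L)^{O(1)}$ entries of $S$ (Theorem 3).

Neither algorithm needs block structure, agreement with the thresholded graph, or slack in the optimality conditions. The dependence on $\sqrt\kappa$ is perhaps unexpected. The Hessian of (1.1) has condition number up to $\kappa^2$, which governs the proximal gradient method (Guillot et al. 2012), so ordinary acceleration suggests a dependence on $\kappa$.

Section 2 contains the lower bound. The two algorithms appear in Section 3, the second is analyzed in Section 4, and Section 5 discusses the scope of the results.

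## 2. A LOWER BOUND ON THE NUMBER OF SCANS

We write $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$, use $\|\cdot\|$ for the operator norm, and put $\hat W=\hat\Theta^{-1}$. The solution is characterized by the Karush–Kuhn–Tucker conditions

$$\hat W-S=\lambda\hat\Gamma,\qquad |\hat\Gamma_{ij}|\le1,\qquad \hat\Gamma_{ij}=\operatorname{sign}\hat\Theta_{ij}\ \text{ if }\hat\Theta_{ij}\ne0.\tag{2.1}$$

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $p\ge C$, $\kappa\ge200$, $\varepsilon\le p^{-C}$, and $K=\sqrt\kappa\log(1/\varepsilon)\le p^{1/3}$. Suppose that a randomized algorithm returns an $\varepsilon$-solution, with probability at least $2/3$, for every $(10,\kappa)$-regular problem in which the entries of $S$ have $O(\log(1/\varepsilon))$ bits. If it makes at most $cK/\log p$ scans, then it uses at least $cp^2/K^5$ bits of memory. The same holds if it returns the edge set of $\hat\Theta$ instead.*

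Taking $\varepsilon=p^{-C}$ and $\kappa=p^{2/5-o(1)}$ shows that an algorithm with $p^{1+o(1)}$ bits of memory may need $p^{1/5-o(1)}$ scans to find a graph of maximum degree nine.

The proof hides a chain of edges in $S$, each of which causes the next to enter the solution. Tridiagonal chains of this kind underlie lower bounds for restricted classes of optimization methods (Nesterov 2004; Arjevani and Shamir 2015). To cover all algorithms, we let the route of the chain be determined by a pointer chasing problem.

A *switching program* acts on a state $(a,b)$, consisting of two $n$-bit strings and initially equal to $(0,0)$. Step $t$ has a designated bit, fixed in advance, which belongs to $b$ if $t$ is odd and to $a$ if $t$ is even. It also has a *table*, which says for each state whether that bit is flipped.

**Lemma 1.** *Let $N=2^{2n-1}$, and identify the states with $0,\dots,2N-1$. For a fixed choice of designated bits, every map $f$ from $\{0,\dots,N-1\}$ to itself is computed in $20n$ steps by suitable tables.*

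**Proof:** We use the arrangement of a generalized connection network (Thompson 1978). Every permutation of the $2n$-bit strings is a composition of $4n-1$ maps, each of which changes only one prescribed bit (Beneš 1964).

Round the size of each nonempty fiber of $f$ up to a power of two. These sizes total at most $2N$, so placing them in decreasing order gives each fiber its own aligned dyadic block of states. One permutation moves each fiber into its block. A further $2n$ one-bit maps collapse each block to its first element. A second permutation sends that element to the value of $f$ on the fiber. This uses fewer than $10n$ one-bit maps, each of which takes two steps. □

**Lemma 2.** *Take $p,\kappa,\varepsilon,K$ as in Theorem 1, with $C$ large enough. Let $M\le K/100$ be even, and let $(3M+2)2^n\le p$. Every switching program of length $M$ determines a $(10,\kappa)$-regular problem, with $\alpha=1/7$, $\lambda=49/(200\kappa)$, and entries of $O(\log(1/\varepsilon))$ bits, such that:*

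*(a) each row of $S$ depends on the table of at most one step, and that step is fixed in advance;*

*(b) the final state is determined by the edge set of $\hat\Theta$, and by any $\varepsilon$-solution.*

**Proof:** Put $\eta=49/\kappa<1/4$ and $\gamma^2=(1-\eta)/2$, so that $\lambda=\eta/200$. We construct $(3M+2)2^n$ variables. Any remaining variables are given $S_{ii}=1-\lambda$ and zero covariances, and are therefore isolated.

*The variables.* There are two groups. Each has independent standard normal *state variables* $x_{r,a}$, for layers $0\le r\le M/2$ and $a\in\{0,1\}^n$. Each also has *move variables*

$$\gamma(x_{r,a'}-x_{r-1,a})+\sqrt\eta\,\zeta,$$

with independent standard normal noises $\zeta$. There is one for each $r\ge1$, each $a$, and each of two choices of $a'$: either $a$, or $a$ with a designated bit flipped. The bit is that of step $2r$ in the first group, and that of step $2r-1$ in the second.

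The moves form a graph of maximum degree four on the state variables, so its incidence matrix $B$ has $\|B\|^2\le8$. The covariance matrix of a group, and its inverse, are

$$\begin{pmatrix}I&\gamma B\\ \gamma B^T&\gamma^2B^TB+\eta I\end{pmatrix},\qquad
\begin{pmatrix}I+\gamma^2BB^T/\eta&-\gamma B/\eta\\ -\gamma B^T/\eta&I/\eta\end{pmatrix}.$$

Call the two covariance matrices $\Sigma_1,\Sigma_2$, and put $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$. Then $\Sigma$ has unit diagonal and eigenvalues in $[\eta/6,6]$, and $\Sigma^{-1}$ has at most nine nonzero entries per row.

*The links.* Let $i$ belong to the first group and $j$ to the second. The pair $\ell=(i,j)$ is a *link of step* $2r-1$ if $i$ is a state variable in layer $r-1$ and $j$ is a move into layer $r$. It is a link of step $2r$ if $i$ is a move into layer $r$ and $j$ is a state variable in layer $r$. Each variable occurs in links of at most one step.

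A link of step $t$ describes a transition from a state at time $t-1$ to a state at time $t$. Let $\partial\ell$ be the vector, indexed by times and states, that equals $-1$ at its source, $+1$ at its target, and zero elsewhere. For links $\ell=(i,j)$ and $\ell'=(i',j')$, direct multiplication gives

$$(\Sigma_1)_{ii'}(\Sigma_2)_{jj'}=\gamma^2(\partial\ell)^T\partial\ell'+\eta\,1_{\ell=\ell'}.\tag{2.2}$$

The tables *choose* one link out of each state at each time. Let $\ell_1,\dots,\ell_M$ be the chosen path from $(0,0)$.

*The matrix $S$.* Define $\omega>0$ by $\cosh\omega=(1+\eta)/(1-\eta)$. Then $\omega=2\operatorname{artanh}\sqrt\eta\le21/\sqrt\kappa$. For a large absolute constant $C_1$, set

$$z_1=p^{-C_1}e^{-M\omega},\qquad z_t=z_1\frac{\sinh\{(M+1-t)\omega\}}{\sinh M\omega},\qquad\sigma=\lambda/p.$$

The $z_t$ decrease to $z_{M+1}=0$. Also $z_M\ge z_1e^{-M\omega}/M$ and $Mz_1\le\sigma/2$.

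For pairs in different groups, put $b_{ij}=z_1-\gamma^2z_2$ at $\ell_1$, put $b_{ij}=-\eta z_t$ at every chosen link of step $t\ge2$, and put $b_{ij}=-\sigma$ elsewhere. Define a symmetric matrix by

$$S^\dagger_{ij}=\begin{cases}\Sigma_{ij}-\lambda\operatorname{sign}(\Sigma^{-1})_{ij},&(\Sigma^{-1})_{ij}\neq0,\\ \Sigma_{ij}+\lambda-\sigma,&\text{other pairs within a group},\\ \lambda+b_{ij},&\text{pairs in different groups.}\end{cases}$$

Obtain $S$ by rounding each entry to within $z_1^2$. Then (a) holds. The absolute row sums of $S^\dagger-\Sigma-\lambda\mathbf 1\mathbf 1^T$ are at most $18\lambda+p\sigma<\eta/10$, so $S$ is positive definite.

*A candidate solution.* Let $E$ be the symmetric matrix with $z_t$ at $\ell_t$ and zeros elsewhere, so that $\|E\|=z_1$. Put $\Theta^\circ=\Sigma^{-1}-E$, which has at most ten nonzero entries per row. Its inverse is

$$W^\circ=\Sigma+\Sigma E\Sigma+R,\qquad\|R\|\le432z_1^2.$$

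The matrix $\Sigma E\Sigma$ vanishes within groups, and its entries are at most $Mz_1\le\sigma/2$ in absolute value.

By (2.2), its entry at $\ell_1$ is $z_1-\gamma^2z_2$. Its entry at $\ell_t$, for $t\ge2$, is

$$z_t-\gamma^2(z_{t-1}+z_{t+1})=-\eta z_t.$$

So it equals $b_{ij}$ along the path. Any other chosen link of step $t\ge2$ has its source off the path. The entry there is either $0$ or $\gamma^2(z_t-z_{t+1})$, and thus exceeds $b_{ij}$ by at least $\eta z_M$. At all remaining pairs in different groups, it exceeds $b_{ij}$ by at least $\sigma/2\ge\eta z_M$. In no case is the excess more than $2\sigma$.

With $S^\circ=S^\dagger+R$, it follows that $W^\circ-S^\circ$ equals $\lambda\operatorname{sign}\Theta^\circ$ on the support of $\Theta^\circ$. Off the support,

$$|W^\circ_{ij}-S^\circ_{ij}|\le\lambda-\eta z_M.\tag{2.3}$$

Thus $\Theta^\circ$ satisfies (2.1) for $S^\circ$.

*The actual solution.* Put $\Delta=\Theta^\circ-\hat\Theta$, so that $\hat W-W^\circ=\hat W\Delta W^\circ$. Monotonicity of the subgradient in (2.1) gives

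$$\frac{\|\Delta\|_F^2}{\|\hat\Theta\|\,\|\Theta^\circ\|}\le\langle\Delta,\hat W-W^\circ\rangle\le\langle\Delta,S-S^\circ\rangle.$$

By (2.1), $\lambda\|\hat\Theta\|_1=p-\operatorname{tr}(S\hat\Theta)\le p$ and $\operatorname{tr}\hat W\le2p$. Also $\kappa\le p$. Hence, for an absolute constant $C_0$ and for $C_1$ large enough,

$$\|\Delta\|_F+\|\hat W-W^\circ\|_F+\|S-S^\circ\|_F\le p^{C_0}z_1^2\le\eta z_M/4.$$

By (2.1) and (2.3), $\hat\Theta$ vanishes off the support of $\Theta^\circ$. Its eigenvalues lie in $[1/7,7/\eta]=[\alpha,\kappa\alpha]$.

Finally, $2M\omega\le\frac12\log(1/\varepsilon)$, so $z_M\ge p^{-C_1-1}\varepsilon^{1/2}\ge4\varepsilon$ when $C$ is large. This bounds the number of bits in the entries of $S$. It also shows that $\ell_M$ is the only link of step $M$ at which $\hat\Theta$ is nonzero, and that the entry there exceeds $3\varepsilon$ in absolute value. This proves (b). □

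**Proof of Theorem 1:** We use the following theorem of Nisan and Wigderson (1993). Two players hold maps $f_A$ and $f_B$ from an $N$-element set to itself. They wish to find the point reached from a fixed start by $k$ alternating applications of the maps. Any randomized protocol that has at most $k/2$ messages and succeeds with probability $2/3$ communicates $\Omega(N/k^2)-O(k\log N)$ bits.

Take $M$ and $n$ as large as Lemma 2 allows, and put $N=2^{2n-1}\ge p^2/(128M^2)$. By Lemma 1, a program of length $M$ can perform

$$k=\lfloor M/(20n)\rfloor=\Omega(K/\log p)$$

alternating applications, with each table known to one of the players. Apply Lemma 2, and number the variables so that the rows known to the first player come first.

The players can simulate a scan by sending the algorithm's memory twice. By (b), an algorithm with at most $k/4$ scans therefore solves their problem with at most $k/2$ messages. Since $k\log N=O(M)$ and $M\le p^{1/3}$, the term $k\log N$ is negligible. Some message must have $\Omega(N/k^3)=\Omega(p^2/K^5)$ bits. □

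## 3. TWO ALGORITHMS FOR SPARSE SOLUTIONS

From now on the problem is $(d,\kappa)$-regular. Multiplying $S$ and $\lambda$ by $\alpha$, we may assume that $\alpha=1$. Then $I/\kappa\preceq\hat W\preceq I$, and $S_{ii}\le1$ by (2.1).

We use two standard facts about a scalar function $f$ applied to symmetric matrices through their eigenvalues. If $f$ is convex, then so is $\operatorname{tr}f(X)$. If $f$ is Lipschitz, then $f(X)$ is Lipschitz in Frobenius norm with the same constant.

For symmetric $Z$, let $H_m(Z)$ keep the entries that are among the $m$ largest in absolute value in both their row and their column, and set the others to zero. Ties are broken by index. The next lemma is a matrix form of the relaxed hard thresholding used by Jain, Tewari, and Kar (2014).

**Lemma 3.** *If $m>d$, then $\|H_m(Z)-\hat\Theta\|_F\le\{1+\sqrt{2d/(m-d)}\}\,\|Z-\hat\Theta\|_F$.*

**Proof:** Deleting entries outside the support of $\hat\Theta$ cannot increase the error. If $Z_{ij}$ is not among the $m$ largest in row $i$, then that row has at least $m-d$ entries outside the support that are no smaller. So $Z_{ij}^2$ is at most the squared error of row $i$ divided by $m-d$. Summing over rows and columns, the deleted entries inside the support have squared norm at most $2d\|Z-\hat\Theta\|_F^2/(m-d)$. □

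### 3.1 Nearly Quadratic Time

Algorithm 1 is a truncated proximal gradient method. Truncation may destroy positive definiteness, so we replace the inverse by a polynomial $\pi$ that decreases over the whole range of possible eigenvalues. Put $m=d+\lceil512d\kappa^4\rceil$ and $D=\lceil\kappa m\rceil$. We require

$$\frac1{2\kappa^2}\le-\pi'(x)\le4\ \text{ on }[-D,D],\qquad\Big|\pi(x)-\frac1x\Big|\le\frac{\varepsilon}{32\kappa^2\sqrt p}\ \text{ on }[1,\kappa].\tag{3.1}$$

---

**Algorithm 1** Thresholding with sparse iterates

1. Set $X=I$.
2. Repeat $\lceil16\kappa^2\log(2\kappa\sqrt p/\varepsilon)\rceil$ times:
   - (a) In one scan, form each row of $X+\{\pi(X)-S\}/4$. Soft-threshold its entries at $\lambda/4$ and clip them to $[-\kappa,\kappa]$. Call the resulting matrix $Z$, and retain only the $m$ largest entries of each row in absolute value.
   - (b) Set $X=H_m(Z)$.

---

**Theorem 2.** *For every $(d,\kappa)$-regular problem, Algorithm 1 returns an $\varepsilon$-solution after $O(\kappa^2L)$ scans. It uses $p^2(d\kappa L)^{O(1)}$ real arithmetic operations and stores $p(d\kappa L)^{O(1)}$ numbers.*

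**Proof:** We first construct $\pi$. For an integer $k\ge6$, put $n=32D^2k$. Let $\chi(x)$ be the probability that $-D+2D\xi/n$ lies in $[3/4,\kappa+1/4]$, where $\xi$ is binomial with parameters $n$ and $(x+D)/(2D)$. This is a polynomial in $x$. By Hoeffding's inequality, $\chi\ge1-2e^{-k}$ on $[1,\kappa]$, and $\chi\le2e^{-k}$ on $[-D,D]\setminus[1/2,\kappa+1/2]$. Define

$$q(x)=\frac{1-(1-x^2/D^2)^n}{x^2},\qquad-\pi'=\chi q+\frac{1-\chi}{\kappa^2},\qquad\pi(1)=1.$$

On $[-D,D]$ we have $0\le q\le32k$, and $1-e^{-8k}\le x^2q(x)\le1$ when $x\ge1/2$. These bounds give the first condition in (3.1), and $|\pi(x)-1/x|\le3\kappa e^{-k}$ on $[1,\kappa]$. So $k=O(L)$ suffices.

Every iterate has $\|X\|\le D$. On $[-D,D]$, the function $x+\pi(x)/4$ has Lipschitz constant $1-1/(8\kappa^2)$. Soft-thresholding and clipping are nonexpansive, and by (2.1) they send $\hat\Theta+(\hat W-S)/4$ to $\hat\Theta$. By Lemma 3, one iteration therefore replaces the error $e=\|X-\hat\Theta\|_F$ by at most

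$$\Big(1-\frac1{16\kappa^2}\Big)e+\frac{\varepsilon}{32\kappa^2}.$$

The initial error is at most $\kappa\sqrt p$, so the final error is at most $\varepsilon$.

A row of $\pi(X)$ is computed by Horner's rule with $O(D^2L)$ sparse matrix–vector products. Each costs $O(pm)$ operations, which gives the stated bounds. □

### 3.2 A Nearly Optimal Number of Scans

To reach $\sqrt\kappa$, we solve a penalized least squares problem for each row as it is read, much as in neighborhood selection (Meinshausen and Bühlmann 2006). This removes one of the two factors in the Hessian $\hat W\otimes\hat W$, and acceleration takes the square root of what remains.

The difficulty is that acceleration needs a fixed metric, whereas the Hessian changes with the iterate. We therefore use the scans only for small changes to each row. Large changes are computed from a coarse copy of $S$, which fits in memory because $S$ is positive semidefinite.

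**Lemma 4.** *For $0<\nu<1$, one scan can select $p(\nu^{-1}\log 2p)^{O(1)}$ entries of $S$ that determine a symmetric matrix $\tilde S$ with $\max_{i,j}|\tilde S_{ij}-S_{ij}|\le\nu$.*

**Proof:** The matrix $S$ is the Gram matrix of $p$ vectors of norm at most one. By the lemma of Johnson and Lindenstrauss (1984), there are vectors of norm at most two, in $n=O(\nu^{-2}\log 2p)$ dimensions, whose inner products are within $\nu/2$ of these. Round their coordinates to multiples of $\nu/(10\sqrt n)$. Thus $S$ is entrywise within $\nu$ of some member $S'$ of a fixed finite family $\mathcal N$, with $\log|\mathcal N|=O\{pn\log(2n/\nu)\}$.

We apply the halving algorithm (Littlestone 1988) to $\mathcal N$. Predict each entry $S_{ij}$, $j\ge i$, by the median of that entry over the surviving members. If the error exceeds $\nu$, record the entry, and keep only the members that lie strictly on the same side of the median as $S_{ij}$. This discards at least half of the survivors, and never discards $S'$. So at most $\log_2|\mathcal N|$ entries are recorded.

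The records determine all of the predictions. Let $\tilde S$ consist of the recorded values, and of the predictions elsewhere. □

Next we extend the objective to all symmetric matrices. Let $\psi_0$ be the continuously differentiable function that equals $-\log x$ on $[1,\kappa]$ and has second derivative $1/\kappa$ elsewhere. Put

$$\psi(\Theta)=\operatorname{tr}\psi_0(\Theta),\qquad h(Y)=\langle S,Y\rangle+\lambda\|Y\|_1,\qquad F=\psi+h.$$

In Frobenius norm, $\psi$ is $\kappa^{-2}$-strongly convex and has a 1-Lipschitz gradient. Write $D_\psi(A,B)=\psi(A)-\psi(B)-\langle\nabla\psi(B),A-B\rangle$. By (2.1),

$$F(\Theta)-F(\hat\Theta)=D_\psi(\Theta,\hat\Theta)+\lambda\sum_{i,j}\big(|\Theta_{ij}|-\hat\Gamma_{ij}\Theta_{ij}\big)\ge\frac{\|\Theta-\hat\Theta\|_F^2}{2\kappa^2}.\tag{3.2}$$

Let $W(\Theta)$ be obtained by clipping the eigenvalues of $\Theta$ to $[1,\kappa]$ and inverting. This map is 1-Lipschitz. For a matrix $Y$ that need not be symmetric, put $\operatorname{sym}Y=(Y+Y^T)/2$ and

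$$\|Y\|_V^2=\operatorname{tr}(YVY^T),\qquad\|Y\|_{\rm r}^2=\sum_i\Big(\sum_j|Y_{ij}|\Big)^2,\qquad\|Y\|_{\rm c}=\|Y^T\|_{\rm r}.$$

For $g>0$ and $P\ge1$, call a symmetric matrix $\Theta_0$ *$(g,P)$-good* if

$$F(\Theta_0)-F(\hat\Theta)\le g\qquad\text{and}\qquad\|\Theta_0-\hat\Theta\|_{\rm r}^2\le Pg.$$

Algorithm 2 improves such a matrix. Its parameters are

$$\rho=\frac1{240P},\qquad\delta=\frac1\kappa\sqrt{\frac\rho{128}},\qquad\nu=\frac\delta{30P},\qquad\theta=\frac1{20}\sqrt{\frac g{pP}}.$$

It considers matrices of the form $\Theta(Y,Z)=\Theta_0+(\operatorname{sym}Y+Z)/2$, where $Z$ is symmetric and each row of $Y$ has $\ell_1$ norm at most $\delta$. The two parts are charged

$$\begin{aligned}h_1(Y)&=\tfrac12h(\Theta_0+Y)+\theta\|Y\|_1+\rho\|Y\|_{\rm r}^2,\\ h_2(Z)&=\tfrac12h(\Theta_0+Z)+\tfrac12\langle\tilde S-S,Z\rangle+\nu\|Z\|_1+\rho\|Z\|_{\rm r}^2.\end{aligned}$$

Let $Z(Y)$ be the unique minimizer of $\psi\{\Theta(Y,Z)\}+h_2(Z)$, and let $\phi(Y)$ be the minimum. The function $h_2$ involves $S$ only through an additive constant. So $Z(Y)$ can be found from $\tilde S$ without a scan.

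---

**Algorithm 2** One stage of accelerated screening

1. Set $T=\lceil15\sqrt\kappa\rceil$, $V=W(\Theta_0)$, $A_t=t(t+1)/2$, and $X_0=U_0=0$.
2. For $t=1,\dots,T$:
   - (a) Set $Y_t=(A_{t-1}X_{t-1}+tU_{t-1})/A_t$, $\Theta_t=\Theta\{Y_t,Z(Y_t)\}$, and $G_t=\nabla\psi(\Theta_t)/2$.
   - (b) Build $U_t$ in one scan. Subject to $\sum_j|U_{ij}|\le\delta$, row $i$ minimizes its contribution to
   $$\langle G_t,U\rangle+h_1(U)+t^{-1}\|U-U_{t-1}\|_V^2$$
   plus the penalty $2\rho\sum_j(c_j+|U_{ij}|)^2$, where $c_j=\sum_{i'<i}|(U_t)_{i'j}|$.
   - (c) During that scan, record $S_{ij}$ whenever $(U_t)_{ij}\ne0$.
   - (d) Set $X_t=(A_{t-1}X_{t-1}+tU_t)/A_t$.
3. Return $\Theta^+=\Theta\{X_T,Z(X_T)\}$.

---

The expression displayed in Step 2(b) is a sum over rows, and its $i$th term involves only row $i$ of $S$. Each row has a unique minimizer, which can be recovered later by minimizing over the recorded positions alone. Thus every matrix in the algorithm is determined by the records, and nothing else has to be kept.

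**Theorem 3.** *For every $(d,\kappa)$-regular problem, an $\varepsilon$-solution can be found deterministically in $O(\sqrt\kappa L)$ scans, if computation between reads is unrestricted. The memory consists of $p(d\kappa L)^{O(1)}$ entries of $S$, labeled by position and scan.*

## 4. ANALYSIS OF THE SCREENING ALGORITHM

The first lemma expresses the reduction of the condition number from $\kappa^2$ to $O(\kappa)$.

**Lemma 5.** *For every symmetric $\Theta$ and every $Y$,*

$$D_\psi(\Theta+\operatorname{sym}Y,\Theta)\le2\|Y\|_{W(\Theta)}^2,\qquad D_\psi(\Theta,\hat\Theta)\ge\frac{\|\Theta-\hat\Theta\|_{\hat W}^2}{6\kappa}.$$

**Proof:** For positive definite $A$ and $B$, put $D(A,B)=\operatorname{tr}(AB^{-1})-\log\det(AB^{-1})-p$. Apply the inequality $x-1-\log x\ge(x-1)^2/\{2(x+1)\}$ to the eigenvalues of $AB^{-1}$. This gives

$$D(A,B)\ge\tfrac12\operatorname{tr}\{B^{-1}(A-B)(A+B)^{-1}(A-B)\}\ge\frac{\|A-B\|_{B^{-1}}^2}{2\|A+B\|}.\tag{4.1}$$

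Write $W=W(\Theta)$ and $R=\Theta-W^{-1}$. The matrix $W$ acts as $1/\kappa$ where $R$ is positive, and as $1$ where $R$ is negative. Therefore

$$\langle W'-W,R\rangle\ge0\qquad\text{whenever }I/\kappa\preceq W'\preceq I.\tag{4.2}$$

We have $\psi(\Theta)=f(\Theta)+\|R\|_F^2/(2\kappa)$, where

$$f(\Theta)=\max_{I/\kappa\preceq W'\preceq I}\{\log\det W'-\langle W',\Theta\rangle+p\}.$$

By (4.2), the maximum is attained at $W$, and the value at $W'$ is lower by at least $D(W',W)$. So (4.1) and the Cauchy–Schwarz inequality give

$$f(\Theta+\operatorname{sym}Y)-f(\Theta)+\langle W,Y\rangle\le\max_{W'}\Big\{\langle W-W',Y\rangle-\tfrac14\|W'-W\|_{W^{-1}}^2\Big\}\le\|Y\|_W^2.$$

The second term of $\psi$ has a $\kappa^{-1}$-Lipschitz gradient, and contributes at most $\|Y\|_F^2/(2\kappa)\le\|Y\|_W^2/2$. This proves the first claim.

For the second, direct expansion gives

$$D_\psi(\Theta,\hat\Theta)=D(W^{-1},\hat\Theta)+\langle\hat W-W,R\rangle+\frac{\|R\|_F^2}{2\kappa}\ge\frac{\|W^{-1}-\hat\Theta\|_{\hat W}^2}{4\kappa}+\frac{\|R\|_{\hat W}^2}{2\kappa}.$$

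Now use $(a+b)^2\le\frac32a^2+3b^2$. □

**Lemma 6.** *Suppose that $\Theta_0$ is $(g,P)$-good, that $g\le p\kappa^2$, and that $\max_{i,j}|\tilde S_{ij}-S_{ij}|\le\nu$. Then $\Theta^+$ is $(3g/4,400P)$-good. Each of $U_1,\dots,U_T,\Theta^+$ has at most $p(P\kappa)^{O(1)}$ nonzero entries outside the support of $\Theta_0$.*

**Proof:** The bound on the rows controls the effect of using the wrong metric. If each row of $Y$ has $\ell_1$ norm at most $b$, then

$$|\operatorname{tr}(YEY^T)|\le b\sum_j\Big(\sum_i|Y_{ij}|\Big)\max_k|E_{jk}|\le b\,\|E\|_F\|Y\|_{\rm c}.\tag{4.3}$$

Put $\Phi(Y)=\phi(Y)+h_1(Y)+\rho\|Y\|_{\rm c}^2$. The function $h$ is convex and invariant under transposition. Together with the accuracy of $\tilde S$, this gives

$$F[\Theta\{Y,Z(Y)\}]+\rho\big\{\|Y\|_{\rm r}^2+\|Y\|_{\rm c}^2+\|Z(Y)\|_{\rm r}^2\big\}\le\Phi(Y).\tag{4.4}$$

*A comparison point.* Let $\Delta=\hat\Theta-\Theta_0$, so that $\|\Delta\|_F^2\le2\kappa^2g$ by (3.2). Let $Y^*$ keep the rows of $\Delta$ whose $\ell_1$ norm is at most $\delta$, and put $Z^*=\operatorname{sym}(\Delta-Y^*)$. Then $\Theta(Y^*,Z^*)$ is the midpoint $\bar\Theta=(\Theta_0+\hat\Theta)/2$.

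Both $Y^*$ and $Z^*$ are entrywise dominated by $|\Delta|$, so their r- and c-norms are at most $\sqrt{Pg}$. Moreover, $\|Y^*\|_1\le\sqrt{pPg}$ and $\|Z^*\|_1\le Pg/\delta$. Since $Y^*$ and $\Delta-Y^*$ occupy different rows,

$$h(\Theta_0+Y^*)+h(\Theta_0+Z^*)\le h(\Theta_0)+h(\hat\Theta).$$

Hence $Q=\psi(\bar\Theta)+h_1(Y^*)+h_2(Z^*)+10\rho Pg$ satisfies

$$Q\le F(\hat\Theta)+\frac g2+\frac{3\nu Pg}{2\delta}+\theta\sqrt{pPg}+12\rho Pg=F(\hat\Theta)+0.65g.\tag{4.5}$$

Lemma 5 and (4.3) also give

$$\|Y^*\|_V^2\le\|\Delta\|_{\hat W}^2+\delta\|\Delta\|_F\sqrt{Pg}\le7\kappa g.\tag{4.6}$$

*One scan.* Put $B_t=\|Y^*-U_t\|_V^2$ and $C_t=\|U_t\|_{\rm c}$. Subtract the constant $2\rho\sum_jc_j^2$ from the penalty of each row in Step 2(b). At $U_t$, these penalties telescope to $2\rho C_t^2$. At $Y^*$, their sum is at most

$$4\rho C_t\|Y^*\|_{\rm c}+2\rho\|Y^*\|_{\rm c}^2\le\tfrac\rho2C_t^2+10\rho Pg.$$

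Compare each row of $U_t$ with that of $Y^*$, use strong convexity, and add. The result is

$$\langle G_t,U_t-Y^*\rangle+h_1(U_t)+\tfrac{3\rho}2C_t^2\le h_1(Y^*)+10\rho Pg+\frac{B_{t-1}-B_t-\|U_t-U_{t-1}\|_V^2}{t}.\tag{4.7}$$

*Acceleration.* We follow the argument of Auslender and Teboulle (2006). Let $l_t(Y)=\phi(Y_t)+\langle G_t,Y-Y_t\rangle$. The optimality of $Z(Y_t)$ means that $-G_t$ is a subgradient of $h_2$ there. So, for all $Y$ and symmetric $Z$,

$$l_t(Y)\le\psi\{\Theta(Y,Z)\}+h_2(Z)-\frac{\|\Theta(Y,Z)-\Theta_t\|_F^2}{2\kappa^2}.\tag{4.8}$$

In particular, $l_t\le\phi$.

Next, $X_t-Y_t=t(U_t-U_{t-1})/A_t$ and $t^2\le2A_t$. Holding $Z$ at $Z(Y_t)$ and applying Lemma 5,

$$A_t\phi(X_t)\le A_{t-1}\phi(X_{t-1})+t\,l_t(U_t)+\|U_t-U_{t-1}\|_{W(\Theta_t)}^2.\tag{4.9}$$

Put $u_t=\|\Theta_t-\bar\Theta\|_F$. Then $\|W(\Theta_t)-V\|_F\le u_t+\kappa\sqrt g$. By (4.3), the last term of (4.9) exceeds $\|U_t-U_{t-1}\|_V^2$ by at most

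$$2\delta(u_t+\kappa\sqrt g)(C_t+C_{t-1})\le\frac\rho8(C_t^2+C_{t-1}^2)+\frac{u_t^2}{4\kappa^2}+\frac g4.$$

Combine this with (4.7), with (4.8) at $(Y^*,Z^*)$, and with the convexity of $\Phi-\phi$. Summing over $t$ gives

$$A_T\Phi(X_T)+\sum_{t=1}^T\Big(\frac{u_t^2}{4\kappa^2}+\frac{\rho C_t^2}4\Big)\le A_TQ+B_0+\frac{Tg}4\le A_T\Big\{F(\hat\Theta)+\frac{3g}4\Big\}.\tag{4.10}$$

The last step uses (4.5), (4.6), and $T\ge15\sqrt\kappa$.

By (4.4), it follows that $F(\Theta^+)-F(\hat\Theta)\le3g/4$, and that

$$\|\Theta^+-\hat\Theta\|_{\rm r}\le\sqrt{Pg}+\sqrt{g/\rho}\le17\sqrt{Pg}.$$

So $\Theta^+$ is $(3g/4,400P)$-good.

*Sparsity.* As in Xiao and Zhang (2013), the extra $\ell_1$ penalties limit the number of new entries. Recall that $|\nabla\psi(\hat\Theta)_{ij}+S_{ij}|\le\lambda$.

Suppose that $(\Theta_0)_{ij}=0$ and $(U_t)_{ij}\ne0$. In the optimality condition for this entry, the penalties and the row constraint all contribute with the sign of $(U_t)_{ij}$, and their total size is at least $\lambda/2+\theta$. Therefore the $(i,j)$ entry of

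$$\tfrac12\{\nabla\psi(\Theta_t)-\nabla\psi(\hat\Theta)\}+\tfrac2t(U_t-U_{t-1})V$$

is at least $\theta$ in absolute value. By (4.4) and (4.10), $u_t^2\le4\kappa^2A_Tg$ and $C_t^2\le4A_Tg/\rho$. So this matrix has squared Frobenius norm $O(\kappa^3Pg)$, and there are $O(\kappa^3Pg/\theta^2)=O(\kappa^3P^2p)$ such entries.

Similarly, if $(\Theta_0)_{ij}=0$ and $Z(X_T)_{ij}\ne0$, then $|\nabla\psi(\Theta^+)_{ij}+\tilde S_{ij}|\ge\lambda+2\nu$. Hence $\nabla\psi(\Theta^+)$ and $\nabla\psi(\hat\Theta)$ differ by at least $\nu$ at $(i,j)$. By (3.2), this happens at most $2\kappa^2g/\nu^2\le2p\kappa^4/\nu^2$ times. □

**Proof of Theorem 3:** Start at $I$, which is $(p\kappa^2,7d)$-good by (3.2). The parameter $P$ grows at each stage, so we reset it periodically.

If $F(\Theta)-F(\hat\Theta)\le g$, then $H_{3d}(\Theta)$ is $(5\kappa^2g,7d)$-good. Indeed, Lemma 3 gives $\|H_{3d}(\Theta)-\hat\Theta\|_F^2\le8\kappa^2g$. So the first term in (3.2) is at most $4\kappa^2g$. The second term cannot increase when entries are set to zero. Finally, the error has at most $4d$ nonzero entries per row, so its squared r-norm is at most $32d\kappa^2g$.

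Choose $J=O(\log\kappa)$ with $5\kappa^2(3/4)^J\le1/\kappa$. A *cycle* consists of $J$ runs of Algorithm 2 followed by $H_{3d}$. It makes $O(\sqrt\kappa\log\kappa)$ scans, and turns a $(g,7d)$-good matrix into a $(g/\kappa,7d)$-good one. After $O(L/\log\kappa)$ cycles we have $2\kappa^2g\le\varepsilon^2$, and hence an $\varepsilon$-solution.

Throughout, $P\le7d\cdot400^J=d\kappa^{O(1)}$. A single initial application of Lemma 4, with $\nu=(d\kappa)^{-O(1)}$, therefore serves every stage. By Lemma 6, each stage adds at most $p(d\kappa)^{O(1)}$ positions to the support. The total number of records is $p(d\kappa L)^{O(1)}$. □

Theorems 1 and 3 together give the following.

**Corollary 1.** *There are absolute constants $c_0,C>0$ with the following property. Let $p\ge C$, $d\ge10$, $\kappa\ge200$, $\varepsilon\le p^{-C}$, and $d\kappa L\le p^{c_0}$. Consider $(d,\kappa)$-regular problems whose entries have $O(\log(1/\varepsilon))$ bits, and algorithms with $p^{3/2}$ bits of memory and unrestricted computation. The least number of scans that yields an $\varepsilon$-solution in the worst case is*

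$$\Omega\Big(\frac{\sqrt\kappa\log(1/\varepsilon)}{\log p}\Big)\qquad\text{and}\qquad O\big(\sqrt\kappa\log(1/\varepsilon)\big).$$

## 5. DISCUSSION

Exact covariance thresholding makes the graphical lasso cheap when the components are small. Theorem 2 shows that small components are not essential. For bounded degree and condition number, the cost is within logarithmic factors of that of reading $S$, even if the graph is connected.

Theorem 1 shows that the one-scan rule for components has no counterpart for edges. It applies to every screening or working set method that consults $S$ only through ordered scans and retains much less than all of it. Under the conditions of Corollary 1, the number of scans is governed by the square root of the condition number.

The results have several limitations. The lower bound does not apply to methods with random access to $S$. Its instances have $\lambda$ of order $1/\kappa$, many entries close to the threshold, and some very weak edges, so it concerns accurate computation in the worst case. The polynomial factors in $d$ and $\kappa$ in both algorithms are large, and we make no claim about their speed in practice. Theorem 3 bounds scans and retained entries, but not running time or temporary workspace.

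It remains open whether one algorithm can achieve the guarantees of both Theorems 2 and 3, and whether the factor $\log p$ in Corollary 1 can be removed.
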